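# A Short Proof of Stability under Sampled-Data Boundary Feedback for 1-D Parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Krstic proved, by two different methods, that the reduced model controller and the Dirichlet backstepping controller for linear 1-D parabolic PDEs remain exponentially stabilizing under Zero-Order-Hold (ZOH), on every sampling schedule with sufficiently short intervals. We derive both theorems from one three-step argument, which compares the sampled-data loop with the continuous-time loop on a finite horizon. The argument applies to every bounded linear feedback on the weighted $L^2$ state space that is exponentially stabilizing in continuous time. It also shows that sufficiently fast sampling preserves the decay rate and the overshoot constant up to an arbitrarily small loss.

## 1. Introduction

A controller designed in continuous time is usually implemented by sampling the state and holding the input. For infinite-dimensional systems, even arbitrarily fast sampling can destroy stability. Logemann, Rebarber and Townley [7] showed that a compact stabilizing feedback tolerates fast *periodic* sampling if the input operator is bounded or the semigroup is analytic. Their results were developed further for event-triggered control [14], for unbounded perturbations [13], and for Lipschitz nonlinearities with bounded input operators [5].

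Karafyllis and Krstic [4] treated boundary control of 1-D parabolic PDEs under *arbitrary* sampling schedules with short intervals. Their main results concern two designs:

- For the reduced model design (Theorem 3.1 of [4]), they apply a small-gain argument to a sampled finite-dimensional system and then estimate the remaining modes.
- For the backstepping design with Dirichlet actuation (Theorem 3.2 of [4]), they prove an input-to-state stability (ISS) estimate for the target system. They then truncate the eigenfunction expansion of the gain, differentiate the truncated holding error, and close a small-gain loop. The same scheme is used for output feedback in [9].

The present paper shows that the structure of the design is irrelevant. It is enough that the feedback is a bounded functional of the state and stabilizes exponentially in continuous time (Theorem 3.1 below). The proof rests on one inequality for the open-loop plant and has three steps:

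1. The continuous-time control signal varies little over a sampling interval.
2. The sampled-data solution therefore stays close to the continuous-time solution on a fixed horizon.
3. The state has therefore contracted by the end of that horizon, and the argument can be restarted.

The ingredients have precedents. The modal equations and the mode-by-mode estimate in Section 2 appear in [4] and are derived again here. Step 1 uses the fact that a compact feedback turns strong continuity into continuity in norm, as in [7,14]. Step 2 is the Volterra estimate familiar from Desch–Schappacher perturbations [3, Section III.3.a], written in Bielecki's weighted norm [1]; see also [13]. Step 3 is the consistency argument of finite-dimensional sampled-data theory [8]. The contribution is their combination into a proof that needs neither periodicity nor any analysis of a particular design under sampling.

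Section 2 defines solutions and proves the open-loop inequality. Section 3 states the results, which are proved in Section 4. Section 5 treats an example with Neumann actuation, and Section 6 concludes. The regularity of solutions is proved in the Appendix.

**Notation.**

* $\Re_+=[0,+\infty)$. For $\xi\in\Re^m$, $\xi'$ is the transpose and $|\xi|$ is the Euclidean norm.
* For a continuous $r>0$ on $[0,1]$, $X=L^2_r(0,1)$ has the inner product $\langle f,\tilde f\rangle=\int_0^1 rf\tilde f\,dz$ and the norm $\|\cdot\|$.
* $x[t]$ is the profile $z\mapsto x(t,z)$.
* An *input* is a piecewise continuous, locally bounded function $u:\Re_+\to\Re$.
* A *schedule* is a sequence $0=\tau_0<\tau_1<\cdots$ tending to $+\infty$. Its *diameter* is $\sup_i(\tau_{i+1}-\tau_i)$.

## 2. Solutions of the Boundary Control System

Let $p\in C^1([0,1])$ be positive, let $q\in C^0([0,1])$, and let $(a_1,a_2)$, $(b_1,b_2)$ be nonzero real vectors. For $f\in H^2(0,1)$ set

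$$Af=\frac{-(pf_z)_z+qf}{r},\qquad B_0f=b_1f(0)+b_2f_z(0),\qquad B_1f=a_1f(1)+a_2f_z(1).$$

The plant is

$$x_t+Ax=0,\qquad B_0x[t]=0,\qquad B_1x[t]=u(t). \tag{2.1}$$

We use the following textbook result; see [11, Chapter 5] and [12, Chapter 9].

**FACT:** *On $D=\{f\in H^2(0,1):B_0f=B_1f=0\}$, the operator $A$ is self-adjoint in $X$. Its eigenvalues satisfy $\lambda_1<\lambda_2<\cdots\to+\infty$, and its eigenfunctions $\phi_n\in C^2([0,1])$ form an orthonormal basis of $X$. Writing $f_n=\langle f,\phi_n\rangle$, we have $D=\{f\in X:\sum\lambda_n^2f_n^2<\infty\}$, and the graph norm on $D$ is equivalent to the $H^2$ norm.*

Define

$$g_n=\frac{p(1)}{a_1^2+a_2^2}\Big(a_2\phi_n(1)-a_1\frac{d\phi_n}{dz}(1)\Big).$$

Since $B_1\phi_n=0$, we have $p(1)\big(\phi_n(1),\frac{d\phi_n}{dz}(1)\big)=g_n(a_2,-a_1)$. In particular $g_n\ne0$, because $\phi_n\not\equiv0$. If $f\in H^2(0,1)$ and $B_0f=0$, the Wronskian of $f$ and $\phi_n$ vanishes at $z=0$, and two integrations by parts give

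$$(Af)_n=\lambda_nf_n-g_nB_1f. \tag{2.2}$$

The modal form of (2.1) is thus $\dot x_n=-\lambda_nx_n+g_nu$. We define the **response** to a state $x_0\in X$ and an input $u$ by $x[t]=\sum x_n(t)\phi_n$, where

$$x_n(t)=e^{-\lambda_nt}\langle x_0,\phi_n\rangle+g_n\int_0^te^{-\lambda_n(t-s)}u(s)\,ds. \tag{2.3}$$

Let $S(t)f=\sum e^{-\lambda_nt}f_n\phi_n$. The operators $S(t)$ are self-adjoint, and $S(t)f\to f$ as $t\to0^+$. Let $P_Nf=\sum_{n\ge N}f_n\phi_n$.

**Lemma 2.1:** *For $N\ge1$ and $\omega>-\lambda_N$, the number*

$$\gamma_N(\omega)=\Big(\sum_{n\ge N}\frac{g_n^2}{(\lambda_n+\omega)^2}\Big)^{1/2}$$

*is finite, and it tends to $0$ as $\omega\to+\infty$. Every response is a continuous map $\Re_+\to X$ and satisfies*

$$\big\|P_N\big(x[t]-S(t)x_0\big)\big\|\le\gamma_N(\omega)\sup_{0\le s\le t}\big(e^{\omega(t-s)}|u(s)|\big). \tag{2.4}$$

**Proof:** Fix a cubic polynomial $h$ with $h(0)=h_z(0)=0$ and $B_1h=1$. By (2.2),

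$$\frac{g_n}{\lambda_n+\omega}=h_n-\frac{(Ah+\omega h)_n}{\lambda_n+\omega},$$

which is square summable over $n\ge N$. Dominated convergence gives $\gamma_N(\omega)\to0$.

Since $\int_0^te^{-(\lambda_n+\omega)(t-s)}ds\le(\lambda_n+\omega)^{-1}$, the last term of (2.3) is at most $|g_n|/(\lambda_n+\omega)$ times the supremum in (2.4), in absolute value. Summing squares gives (2.4). The same bound shows that $\sum x_n(t)\phi_n$ converges in $X$ uniformly on bounded time intervals, which gives continuity. ◁

We write $\gamma=\gamma_1$. By (2.3), the response is linear in $(x_0,u)$. It is also time invariant: $x[s+\cdot]$ is the response to $x[s]$ and $u(s+\cdot)$.

Responses agree with the solutions considered in [4]. Given a schedule, put $I=\Re_+\setminus\{\tau_0,\tau_1,\dots\}$. Call $x$ a *classical solution* if $t\mapsto x[t]\in X$ is continuous, $x[0]=x_0$, $x\in C^1(I\times[0,1])$, $x[t]\in C^2([0,1])$ for all $t>0$, and (2.1) holds for $t\in I$.

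**Proposition 2.2:** *(a) A classical solution is the response to its initial state and input. (b) If $u$ is constant on each $[\tau_i,\tau_{i+1})$, then the response to $u$ and any $x_0\in X$ is a classical solution.*

The proof is in the Appendix. For $k\in X$, consider the sampled-data feedback

$$u(t)=\langle k,x[\tau_i]\rangle,\qquad t\in[\tau_i,\tau_{i+1}),\quad i=0,1,2,\dots \tag{2.5}$$

The input on each interval is determined by the state at its left endpoint. By Proposition 2.2 and induction on $i$, the system (2.1), (2.5) has exactly one classical solution for each $x_0\in X$, and this solution is a response.

## 3. Stability Under Sampling

### 3.I. Emulation of a Bounded Stabilizing Feedback

We say that $k\in X$ is **stabilizing with constants** $M\ge1$, $\alpha>0$ if the continuous-time loop is exponentially stable with these constants. That is, for every $x_0\in X$ there is a continuous input $\bar u$ such that the response $\bar x$ to $x_0$ and $\bar u$ satisfies

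$$\bar u(t)=\langle k,\bar x[t]\rangle,\qquad\|\bar x[t]\|\le Me^{-\alpha t}\|x_0\|,\qquad t\ge0. \tag{3.1}$$

**Theorem 3.1:** *Let $k\in X$ be stabilizing with constants $M,\alpha$, and let $\sigma\in(0,\alpha)$ and $\eta\in(0,1)$. There is $T>0$ such that, for every schedule of diameter at most $T$ and every $x_0\in X$, the unique classical solution of (2.1), (2.5) satisfies*

$$\|x[t]\|\le(M+\eta)e^{-\sigma t}\|x_0\|,\qquad t\ge0. \tag{3.2}$$

### 3.II. The Reduced Model Design

**Corollary 3.2 (Theorem 3.1 of [4]):** *Let $m\ge1$ satisfy $\lambda_{m+1}>0$. Let $g=(g_1,\dots,g_m)'$, and let $\kappa\in\Re^m$ be such that $W=\mathrm{diag}(-\lambda_1,\dots,-\lambda_m)+g\kappa'$ is Hurwitz. Put $k=\sum_{l=1}^m\kappa_l\phi_l$. There are $G,\sigma,T>0$ such that, for every schedule of diameter at most $T$ and every $x_0\in X$, the unique classical solution of (2.1), (2.5) satisfies*

$$\|x[t]\|\le Ge^{-\sigma t}\|x_0\|,\qquad t\ge0. \tag{3.3}$$

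### 3.III. The Backstepping Design

Let $r\equiv1$, let $p$ be constant, and let $(a_1,a_2)=(1,0)$. For $c\ge0$, the design of [10] uses a boundedly invertible transformation

$$(Vf)(z)=f(z)-\int_0^zK(z,s)f(s)\,ds \tag{3.4}$$

with a $C^2$ kernel, together with the gain $k=K(1,\cdot)$. The change of variables $y=Vx$ takes the continuous-time loop $u(t)=\langle k,x[t]\rangle$ to the target system $y_t=py_{zz}-cy$, $B_0y[t]=y(t,1)=0$.

**Corollary 3.3 (Theorem 3.2 of [4]):** *In this setting, let $c\ge0$ be such that the continuous-time loop is exponentially stable in $L^2(0,1)$. There are $G,\sigma,T>0$ such that (3.3) holds for the unique classical solution of (2.1), (2.5), for every schedule of diameter at most $T$ and every $x_0\in L^2(0,1)$.*

### 3.IV. Discussion of the Results

The corollaries have the full strength of the theorems in [4]. The initial state is arbitrary in $X$, the notion of solution is the same, and the constants are uniform over all schedules of diameter at most $T$. No lower bound on the sampling intervals is imposed. Assumption (H) of [4], which asks that $\sum\lambda_n^{-1}\max|\phi_n|$ converge over large $n$, is not used.

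The proof gives an explicit sufficient condition on $T$, namely (4.4). This condition is conservative, and we do not claim that it improves on the design-specific bounds found in the proofs of [4].

## 4. Proofs of the Results

**Proof of Theorem 3.1:** By Lemma 2.1, we can fix $\omega>\max(0,-\lambda_1)$ with

$$\gamma(\omega)\max(1,\|k\|)\le\tfrac12. \tag{4.1}$$

For $0<T\le1/\omega$ define

$$\varepsilon(T)=\|S(T)k-k\|+e\,\gamma(1/T)\,\|k\|^2 .$$

Then $\varepsilon(T)\to0$ as $T\to0^+$. Take a schedule of diameter at most $T$ and a state $x_0\in X$. Let $x,u$ solve (2.1), (2.5), and let $\bar x,\bar u$ be as in (3.1), with the same initial state.

*Step 1: the signal $\bar u$ varies little over a sampling interval.* Let $0\le s\le t\le s+T$, and write $\bar x[t]=S(t-s)\bar x[s]+d$. Apply (2.4) from time $s$, with $N=1$ and with $1/T$ in place of $\omega$. Since $|\bar u|\le\|k\|M\|x_0\|$, we get $\|d\|\le e\,\gamma(1/T)\|k\|M\|x_0\|$. Since $S(t-s)$ is self-adjoint,

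$$\bar u(t)-\bar u(s)=\langle S(t-s)k-k,\bar x[s]\rangle+\langle k,d\rangle .$$

Each $|e^{-\lambda_n\theta}-1|$ is nondecreasing in $\theta\ge0$, so $\|S(t-s)k-k\|\le\|S(T)k-k\|$. Hence

$$|\bar u(t)-\bar u(s)|\le M\varepsilon(T)\|x_0\|. \tag{4.2}$$

*Step 2: the two solutions stay close.* The difference $w=x-\bar x$ is the response to the zero state and the input $u-\bar u$. Let $E(t)=\max_{0\le s\le t}e^{-\omega s}\|w[s]\|$, which is finite by continuity. For $s\in[\tau_i,\tau_{i+1})$ we have

$$u(s)-\bar u(s)=\langle k,w[\tau_i]\rangle+\bar u(\tau_i)-\bar u(s).$$

By (4.2) and $\omega>0$, it follows that $e^{-\omega s}|u(s)-\bar u(s)|\le\|k\|E(t)+M\varepsilon(T)\|x_0\|$ for all $s\le t$. Now (2.4) and (4.1) give

$$E(t)\le\tfrac12E(t)+\tfrac12M\varepsilon(T)\|x_0\|.$$

Thus $E(t)\le M\varepsilon(T)\|x_0\|$. Combining this with (3.1), we obtain

$$\|x[t]\|\le M\big(e^{-\alpha t}+\varepsilon(T)e^{\omega t}\big)\|x_0\|,\qquad t\ge0. \tag{4.3}$$

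*Step 3: restart.* Define $L>0$ by $Me^{-(\alpha-\sigma)L}=1-\eta$, and choose $T\in(0,1/\omega]$ so small that

$$M\varepsilon(T)e^{(\omega+\sigma)(L+T)}\le\eta. \tag{4.4}$$

This choice depends on neither the schedule nor $x_0$. By (4.3),

$$e^{\sigma t}\|x[t]\|\le(M+\eta)\|x_0\|\ \text{ on }[0,L+T],\qquad e^{\sigma t}\|x[t]\|\le\|x_0\|\ \text{ on }[L,L+T].$$

The interval $[L,L+T]$ contains a sampling time $t_1$. The function $x[t_1+\cdot]$ solves (2.1), (2.5) for the shifted schedule, whose diameter is again at most $T$, so the same two bounds apply to it. By induction we obtain sampling times $0=t_0<t_1<\cdots$ with $t_{j+1}-t_j\in[L,L+T]$ and

$$e^{\sigma t}\|x[t]\|\le(M+\eta)e^{\sigma t_j}\|x[t_j]\|\le(M+\eta)\|x_0\|,\qquad t\in[t_j,t_{j+1}].$$

These intervals cover $\Re_+$, which proves (3.2). ◁

**Proof of Corollary 3.2:** It suffices to show that $k$ is stabilizing. Choose $\alpha\in(0,\lambda_{m+1})$ and $C$ such that $e^{Wt}$ has norm at most $Ce^{-\alpha t}$ for $t\ge0$. Given $x_0$, put

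$$\xi(t)=e^{Wt}\big(\langle x_0,\phi_1\rangle,\dots,\langle x_0,\phi_m\rangle\big)',\qquad\bar u=\kappa'\xi,$$

and let $\bar x$ be the response to $x_0$ and $\bar u$. For $n\le m$, both $\xi_n$ and $\bar x_n$ solve $\dot v=-\lambda_nv+g_n\bar u$ with the same initial value, so they coincide. Hence $\bar u=\langle k,\bar x\rangle$.

For the other modes, use (2.4) with $N=m+1$ and $\omega=-\alpha$, together with $|\bar u(s)|\le C|\kappa|e^{-\alpha s}\|x_0\|$. This gives

$$\|\bar x[t]\|\le|\xi(t)|+\|P_{m+1}\bar x[t]\|\le\big(C+1+C|\kappa|\gamma_{m+1}(-\alpha)\big)e^{-\alpha t}\|x_0\|,$$

which is (3.1). ◁

**Proof of Corollary 3.3:** The gain $k$ is continuous, so $k\in X$. The continuous-time solution from $x_0$ is $V^{-1}y$, where $y$ solves the target system from $Vx_0$. It is classical, and hence a response by Proposition 2.2(a). The assumed exponential stability is therefore exactly (3.1), and Theorem 3.1 applies. ◁

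**Discussion of the proof of Theorem 3.1:**

**1)** The truncation of the gain in [4] is needed because the derivative of the holding error contains boundary traces that cannot be bounded by $\|x[t]\|$. Step 1 takes no derivative. It moves $S(t-s)$ onto the fixed function $k$, where strong continuity suffices.

**2)** No ISS estimate for the closed loop is needed. Step 2 uses only the open-loop inequality (2.4), whose gain is small when the weight $\omega$ is large. The price is the factor $e^{\omega t}$ in (4.3), which is harmless on a fixed horizon. For this reason neither the backstepping transformation nor the modal splitting is ever applied to the sampled-data system.

**3)** It is enough to know (3.1) for a dense set of initial states, such as smooth compatible data. For a fixed schedule and a fixed $t$, the map $x_0\mapsto x[t]$ is linear and bounded by (2.4), so (4.3) extends to all of $X$.

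## 5. Illustrative Example

With Neumann actuation, the backstepping feedback contains the trace $x(t,1)$. This case is excluded in [4], and the trace is removed in [9] by a restriction on the parameters of a Robin problem. We show on an example that the proof above handles the trace when the initial state lies in $H^1(0,1)$.

For a constant $\beta\ge0$, consider

$$x_t=x_{zz}+\beta x,\qquad x_z(t,0)=0,\qquad x_z(t,1)=u(t). \tag{5.1}$$

With $\nu_n=(n-1)\pi$, we have $\lambda_n=\nu_n^2-\beta$, $\phi_1=1$, $\phi_n=\sqrt2\cos(\nu_nz)$ for $n\ge2$, and $|g_n|\le\sqrt2$.

Give $H^1(0,1)$ the inner product $\int_0^1(f\tilde f+f_z\tilde f_z)\,dz$, and put $\rho_n=(1+\nu_n^2)^{1/2}$. The functions $\phi_n/\rho_n$ form an orthonormal basis of this space, in which $f$ has coordinates $\rho_nf_n$. These coordinates obey (2.3) with $\rho_ng_n$ in place of $g_n$, and $\rho_ng_n/(\lambda_n+\omega)=O(1/n)$ is square summable. Hence Lemma 2.1 holds in $H^1(0,1)$ with these new coefficients. The proof of Theorem 3.1 uses only (2.3) and Lemma 2.1, so it applies with $X$ replaced by $H^1(0,1)$.

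Let $c>0$ and $\Lambda=\beta+c$, and let $I_1$ be the modified Bessel function of order one. The backstepping kernel and feedback for (5.1) are [6, Chapter 4]

$$K(z,s)=-\Lambda z\,\frac{I_1\big(\sqrt{\Lambda(z^2-s^2)}\big)}{\sqrt{\Lambda(z^2-s^2)}},\qquad Ff=-\frac\Lambda2f(1)+\int_0^1K_z(1,s)f(s)\,ds.$$

The transformation (3.4) is bounded and boundedly invertible on $H^1(0,1)$. It takes the loop $u(t)=Fx[t]$ to $y_t=y_{zz}-cy$ with homogeneous Neumann conditions, whose solutions satisfy $\|y[t]\|_{H^1}\le e^{-ct}\|y[0]\|_{H^1}$. The functional $F$ is bounded on $H^1(0,1)$, so it is represented by an element of that space. This element is stabilizing with $\alpha=c$.

Consequently, for each $\sigma\in(0,c)$ there are $G,T>0$ such that (5.1), with $u(t)=Fx[\tau_i]$ on $[\tau_i,\tau_{i+1})$, satisfies

$$\|x[t]\|_{H^1}\le Ge^{-\sigma t}\|x_0\|_{H^1},\qquad t\ge0,$$

for every $x_0\in H^1(0,1)$ and every schedule of diameter at most $T$. ◁

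## 6. Concluding Remarks

For the parabolic plant (2.1), every bounded linear feedback that is exponentially stabilizing in continuous time remains so under ZOH, uniformly over all schedules of sufficiently small diameter. Both theorems of [4] are special cases. The proof is not designed to give sharp sampling bounds. When the numerical value of the bound matters, design-specific estimates or operator inequality methods such as those of [2] remain of interest.

## Appendix

**Proof of Proposition 2.2:** (a) The coefficients $x_n$ of a classical solution are continuous on $\Re_+$ and $C^1$ on $I$. By (2.1) and (2.2), $\dot x_n=-(Ax[t])_n=-\lambda_nx_n+g_nu$ on $I$. Integration gives (2.3).

(b) Continuity in $X$ is part of Lemma 2.1. By time invariance, it suffices to take $u$ constant on an interval $[0,\theta]$ and to prove the remaining properties on $(0,\theta]$. Let $h$ be the polynomial from Lemma 2.1, and put $y=x-uh$. From (2.3) and (2.2),

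$$\dot y_n(t)=e^{-\lambda_nt}\big(g_nu-\lambda_nx_n(0)\big),\qquad\lambda_ny_n(t)=-\dot y_n(t)-u\,(Ah)_n .$$

Fix $\delta\in(0,\theta)$. The sequence $g_n/(1+|\lambda_n|)$ is square summable by Lemma 2.1, and $(1+|\lambda_n|)^2e^{-\lambda_nt}$ is bounded uniformly in $n$ and $t\in[\delta,\theta]$. So on $[\delta,\theta]$ the sequence $(1+|\lambda_n|)|\dot y_n(t)|$ is dominated by a fixed square summable sequence. Thus $\sum\dot y_n(t)\phi_n$ converges there uniformly in the graph norm of $D$, and the second identity shows that $y[t]\in D$.

It follows that $t\mapsto y[t]$ is $C^1$ from $(0,\theta]$ into $D$, and therefore into $C^1([0,1])$. Hence $x\in C^1((0,\theta]\times[0,1])$, $x[t]\in H^2(0,1)$, $B_0x[t]=0$ and $B_1x[t]=u$. By (2.2), the functions $x_t$ and $-Ax$ have the same coefficients, so they are equal. Finally, $(px_z)_z=qx+rx_t$ is continuous in $z$ and $p$ is positive and $C^1$, so $x[t]\in C^2([0,1])$. ◁
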